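# How Many Rating Levels Can a Ranking Resolve? Identifiability of Ordinal Markov Random Fields from Weak Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratings of several items on a common ordinal scale are often reduced to a ranking with ties. Under the consecutive-ratio Markov random field model, this reduction is known to lose Fisher information in every parameter direction once the scale has three levels. We ask whether the rating distribution can nevertheless be recovered. For $p$ items and $M+1$ levels, we show that the information matrix of the ranking has generic rank exactly $\min\{pM+\binom p2,\,F_p-1\}$, where $F_p$ is the number of weak rankings. Rankings of three, four, five and six items therefore locally identify generic models on scales of up to 4, 18, 107 and 778 levels, and no longer ones. We also prove generic global identifiability up to a fraction $1-O(1/p)$ of this threshold. Dependence is essential: independent ratings cease to be identifiable on scales that are shorter by a factor of order $p$.

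## 1 INTRODUCTION

Judges in recommender systems and annotation studies typically score several items on one ordinal scale. Comparison methods keep only the order of these scores. For example, the rating vectors $(0,1,1,3)$ and $(2,4,4,5)$ become the same observation, since both place the first item lowest, the fourth highest, and the other two in a tie.

Chen, Chakraborty and Bhadra (2026) study this coarsening under the consecutive-ratio Markov random field (CR–MRF). Their Proposition 2 states that, with at least three levels, the Fisher information of the ratings exceeds that of the ranking by a positive definite matrix. This leaves two very different possibilities. If the remaining information is nonsingular, the coarsening is locally a loss of efficiency, which more judges can offset. If it is singular on an open set, some features of the ratings cannot be learned from any number of rankings.

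One might expect the second possibility whenever the scale has more levels than there are items, because a ranking then reveals none of the individual ratings. We show that the true threshold grows factorially in the number of items, and we determine it exactly.

### 1.1 Related Works

The CR–MRF is due to Suggala et al. (2017). Rankings of independent geometric scores were studied by Baker and Scarf (2021) and Henderson (2022). The latter notes that all $p$ parameters of that model are identifiable, in contrast with Plackett–Luce. For Gaussian utilities, Cherapanamjeri et al. (2025) show that three-way comparisons identify the normalized mean and covariance, while pairs do not. Zhang et al. (2022) treat generic identifiability of mixtures of ranking models. These models fix the shape of each score distribution or mixture component. The CR–MRF instead has a free parameter for every item and level, and we know of no earlier identifiability result for its rankings.

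Rankings of independent variables satisfy shuffle relations, which lead to dimension bounds in terms of Lyndon words (Babson et al., 2024; Turvey, 2026). With ties these become quasi-shuffle relations (Hoffman, 2000; Bellingeri and Penaguiao, 2023). Our Proposition 1 applies that known argument.

Parameter counts for latent variable models can be wrong. For instance, mixtures of three product distributions on four bits have 14 parameters but dimension 13 (see Catalisano et al., 2011). We borrow two ideas from that literature. One is to degenerate the Jacobian and pack Hamming balls (Draisma, 2008; Cueto et al., 2010; Montúfar and Morton, 2017). The other is to split off one factor at a time (Abo et al., 2009). The theorems in those works concern mixtures and related models, and do not cover the coarsening studied here.

### 1.2 Our Contributions

1. We compute in Section 3.1 the generic rank of the Fisher information of the ranking for every $p$ and $M$. This gives a necessary and sufficient condition for generic local identifiability, with no exceptional cases.
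2. We prove in Section 3.2 that the ranking distribution generically determines a unique rating distribution, over an asymptotically optimal range of $M$. The number of items needed for global identifiability is at most one more than for local identifiability.
3. We show in Section 3.3 that the independence model, which underlies the known links with Bradley–Terry and Plackett–Luce, loses identifiability much earlier than the joint model when $p$ is large.

## 2 BACKGROUND ON THE CR–MRF AND WEAK RANKINGS

Let $[p]=\{1,\dots,p\}$ and $Y\in\{0,\dots,M\}^p$. The CR–MRF is the exponential family $P_\eta(y)\propto\exp\{\eta^\top T(y)\}$ with node statistics $\mathbf 1(y_j\le m-1)$, $1\le m\le M$, and edge statistics $(M-y_j)(M-y_k)/M^2$, $j<k$. It has
$$d=pM+\binom p2$$
parameters. Equivalently,
$$P_\eta(y)\propto q(y)=\prod_{j=1}^p x_j(y_j)\prod_{j<k}b_{jk}^{\,y_jy_k},\tag{1}$$
with positive *weights* $x_j(m)$ and $b_{jk}=b_{kj}$. After normalizing $x_j(0)=1$, the logarithms of the other weights are an invertible linear function of $\eta$.

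A property holds *generically* if it holds outside the zero set of a nonzero polynomial in the weights. In particular, it then holds on an open set of $\eta$ of full Lebesgue measure.

The weak ranking $R=R(Y)$ is the ordered partition $(B_1|\cdots|B_k)$ of $[p]$ into tied groups, listed from the lowest rating to the highest. We call $B_1$ the *bottom block* and $B_k$ the *top block*. The number of weak rankings of $k$ items is the Fubini number, given by
$$F_0=1,\qquad F_k=\sum_{s=1}^k\binom ksF_{k-s}.\tag{2}$$
It satisfies $F_k\sim k!/\{2(\log2)^{k+1}\}$.

For $k\ge2$, a given item is alone at the bottom in $F_{k-1}$ rankings, and is tied at the bottom in another $F_{k-1}$. The number of rankings in which it lies outside the bottom block is therefore
$$G_k=F_k-2F_{k-1}.$$

Write $\pi(\eta)$ for the distribution of $R$. Its Fisher information is
$$\mathcal I_R(\eta)=\operatorname{Cov}_\eta\{\mathbb E_\eta[T(Y)\mid R]\}.$$
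Throughout, $M$ is known. Proofs are in Supplementary Section S.2.

## 3 RECOVERING THE RATING MODEL FROM RANKINGS

### 3.1 The Rank of the Retained Information

The rank of $\mathcal I_R$ cannot exceed the number of parameters, or the number of free ranking probabilities. Generically there is no further obstruction.

**Theorem 1.** *For every $p\ge2$ and $M\ge1$, and for generic $\eta$,*
$$\operatorname{rank}\mathcal I_R(\eta)=\min\Big\{pM+\binom p2,\ F_p-1\Big\}.$$

Define
$$M_{\rm loc}(p)=\Big\lfloor \frac1p\Big\{F_p-1-\binom p2\Big\}\Big\rfloor .$$

**Corollary 1.** *If $M\le M_{\rm loc}(p)$, then for generic $\eta$ the matrix $\mathcal I_R(\eta)$ is positive definite, and only finitely many parameters have ranking distribution $\pi(\eta)$. If $M>M_{\rm loc}(p)$, then a generic $\eta$ shares its ranking distribution with a continuum of parameters. In the latter case, the model induces a nonempty open set of distributions on weak rankings.*

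The proof gives a very small weight to most levels of the scale. To first order, such a level can only be occupied by the top block. The edge parameters make its contribution depend on the order of the remaining items, which produces one Vandermonde matrix for each possible top block. The problem then becomes one of partitioning the top blocks, with their multiplicities, into bases of $\mathbb R^p$ without cancellation in a determinant. The partition must be exact, since $d=F_p-1$ at $(p,M)=(3,3)$, $(4,17)$, $(5,106)$ and $(7,6753)$, for example.

### 3.2 Global Identifiability

Consistent estimation also requires the absence of distant parameters with the same ranking distribution. For $p\ge4$, put
$$M_{\rm glob}(p)=(p-2)^2+2+\Big\lfloor\frac1p\sum_{s=1}^{p-4}\binom psG_{p-s}\Big\rfloor .$$

**Theorem 2.** *Let $p\ge4$ and $M\le M_{\rm glob}(p)$. For generic $\eta$, the only $\eta'\in\mathbb R^d$ with $\pi(\eta')=\pi(\eta)$ is $\eta'=\eta$. Moreover,*
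$$M_{\rm glob}(p)=\{1-O(1/p)\}\,M_{\rm loc}(p),\qquad M_{\rm glob}(p)\ge M_{\rm loc}(p-1).$$

Let $p^*$ be the least $p$ with $M\le M_{\rm loc}(p)$. The least number of items giving generic global identifiability is then $p^*$ or $p^*+1$. It is asymptotic to $\log M/\log\log M$.

Under Theorem 2, suppose the likelihood of $n$ independent rankings is maximized over a compact set containing a generic true parameter in its interior. Standard multinomial theory (Birch, 1964) gives
$$\sqrt n(\hat\eta-\eta)\Rightarrow N\big(0,\mathcal I_R(\eta)^{-1}\big).$$

**Remark 1 (Covariates).** Suppose $\eta$ is affine in $k$ covariates, as in Chen et al. (2026). Its values at $k+1$ affinely independent covariate points are an invertible linear function of the regression coefficients. Under Theorem 2, the ranking distributions at these points generically determine all coefficients.

### 3.3 The Independence Model

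The set $\Theta^{\rm edge}=0$ has measure zero, so the preceding results need not apply to it. On long scales they do fail there. Let
$$D_p=2\sum_{k=2}^p\binom pkF_{k-1}.$$

**Proposition 1.** *If $pM>D_p$, then $\mathcal I_R(\eta)$ is singular at every $\eta$ with $\Theta^{\rm edge}=0$. Generic node parameters are then not locally identifiable, even if independence is known. Furthermore, $D_p/p=O(M_{\rm loc}(p)/p)$.*

Thus a model with more parameters can be generically identifiable when its independence submodel is not. For six items, Theorem 2 and Proposition 1 show that this happens for every $M$ from 421 to 531.

## 4 NUMERICAL THRESHOLDS AND THE MOVIELENS DESIGN

Table 1 evaluates the formulas above. Its last row concerns designs in which each judge reveals the outcome of only one pair. Such data have at most $p(p-1)$ free probabilities, so generic local identifiability requires $M\le(p-1)/2$.

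**Table 1.** Thresholds for $M$. The scale has $M+1$ levels.

| $p$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $F_p$ | 13 | 75 | 541 | 4683 | 47293 | 545835 |
| Local (necessary and sufficient) | 3 | 17 | 106 | 777 | 6753 | 68225 |
| Global (sufficient) | – | 6 | 60 | 531 | 5046 | 53734 |
| Independence model (necessary) | 4 | 15 | 72 | 420 | 3036 | 26302 |
| Separate pairs (necessary) | 1 | 1 | 2 | 2 | 3 | 3 |

The MovieLens analysis of Chen et al. (2026) has $p=5$ and $M=4$. In that design, weak rankings generically determine all 30 parameters of the homogeneous model, and hence quantities such as each film's probability of receiving five stars. Separate pairwise outcomes do not.

## 5 CONCLUSIONS

Replacing ratings by a ranking loses information in every direction, but generically it loses no direction entirely until the parameters outnumber the free ranking probabilities. These results concern identifiability. They give no lower bound on the smallest eigenvalue of $\mathcal I_R$, which may be very small on long scales. We have not settled global uniqueness for $p=3$ or for $M_{\rm glob}(p)<M\le M_{\rm loc}(p)$, and we do not claim that the bound in Proposition 1 is sharp.

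---

# SUPPLEMENTARY MATERIAL

## S.1 Further Details of the Ranking Map

### S.1.1 The Score Matrix

Let $\mathcal H_M$ be the space of functions
$$h(y)=\sum_jf_j(y_j)+\sum_{j<k}c_{jk}y_jy_k\qquad\text{on }\{0,\dots,M\}^p.$$
Its *standard basis* consists of $1$, the indicators $\mathbf 1(y_j=m)$ with $m\ge1$, and the products $y_jy_k$. The constant and the coordinates of $T$ form another basis, and $\dim\mathcal H_M=d+1$.

For each weak ranking $r$, put
$$(J_Mh)(r)=\sum_{y:\,R(y)=r}q(y)h(y).$$
We write $J_M[\mathcal A]$ for the submatrix with rows in a set $\mathcal A$ of rankings.

The quantity $a^\top\mathcal I_Ra$ vanishes exactly when $\mathbb E[a^\top T\mid R]$ equals a constant $c$, that is, when $J_M(a^\top T-c)=0$. The two kernels thus have equal dimension, and
$$\operatorname{rank}\mathcal I_R=\operatorname{rank}J_M-1.\tag{S1}$$

The entries of $J_M$ are polynomials in the weights. The generic rank of a polynomial matrix, denoted $\operatorname{grank}$, is its maximal rank over positive values of the variables. It is at least the rank of any limit obtained by varying these values and rescaling rows and columns.

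### S.1.2 Short Scales

Let $g_j=\mathbf 1(y_j=0)$, and let $\mathcal R^j$ be the set of rankings whose bottom block does not contain $j$. For all weights, $J_Mg_j$ vanishes on $\mathcal R^j$.

**Lemma 1.**

*(a) Let $p\ge3$ and $1\le M\le p$. Let $\mathcal A$ consist of the rankings with top block of size at least $p-2$. Then $J_M[\mathcal A]$ is generically injective.*

*(b) Let $p\ge4$ and $2\le M\le(p-2)^2+2$. Let $\mathcal A^j$ consist of the rankings in $\mathcal R^j$ with top block of size at least $p-3$. Then generically $\ker J_M[\mathcal A^j]=\mathbb Rg_j$.*

*Proof.* Take the $b_{kl}$ to be distinct primes, and write $u_k=M-y_k$. In each part we call some levels *light*, and set $x_k(m)=\epsilon$ on light levels and $x_k(m)=1$ on the others.

We use a basis of $\mathcal H_M$ with two kinds of elements. Those of the first kind are specified below. Those of the second kind are $\epsilon^{-1}\mathbf 1(y_k=m)$ with $m$ light. As $\epsilon\to0$, a column of the first kind retains only vectors $y$ with no light coordinate. The column $(k,m)$ of the second kind retains only vectors whose sole light coordinate is $y_k=m$. Let $h$ lie in the kernel of the limiting matrix.

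**(a)** The light levels are $0,\dots,M-2$. The elements of the first kind are $1$, $u_k$ and $u_ku_l$.

On the row $(k|l|B)$, only the columns $(k,m)$ survive, through the vector with $y_k=m$, $y_l=M-1$ and all other ratings $M$. Up to positive row and column factors, the entry is $b_{kl}^{-m}$. For each $k$ this is a Vandermonde matrix with $p-1$ distinct nodes and $M-1\le p-1$ columns. Hence the coefficients of the second kind vanish.

The two-block rows now say that $h=0$ at every $u\in\{0,1\}^p$ with $|u|=\sum u_k\in\{1,2\}$. These equations express all coefficients in terms of the constant term, and give
$$h=\kappa(|u|-1)(|u|-2)\quad\text{on }\{0,1\}^p.\tag{S2}$$
The all-tied row is a positive combination of $2\kappa$ and $(p-1)(p-2)\kappa$. So $\kappa=0$.

**(b)** The light levels are $1,\dots,M-2$. The elements of the first kind are $1$, $\mathbf 1(u_k=1)$, $\mathbf 1(u_k=M)$ and $u_ku_l$.

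On the row $(a|k|l|B)$ with $a\ne j$, only the columns $(k,m)$ survive, and the four blocks have ratings $0,m,M-1,M$. Up to positive row and column factors, the entry is $(b_{ka}^Mb_{kl})^{-m}$. For each $k$ there are at least $(p-2)^2\ge M-2$ choices of $(a,l)$, and they give distinct nodes. Again the coefficients of the second kind vanish.

Thus $h=c+\sum f_k(u_k)+\sum c_{kl}u_ku_l$ on $\{0,1,M\}^p$, with $f_k(0)=0$. Each three-block row involves a single vector. Hence $h$ vanishes at
$$Me_a+e_k,\qquad Me_a+e_k+e_l,\qquad Me_a+Me_{a'}+e_k$$
whenever the indices are distinct and $a,a'\ne j$.

Subtracting the first value from the second gives
$$f_l(1)+Mc_{al}+c_{kl}=0.$$
For fixed $l$, the coefficient $c_{kl}$ is therefore constant over $k\notin\{a,l\}$. There are at least two admissible values of $a$, and the corresponding sets of $k$ overlap because $p\ge4$. So $c_{kl}$ does not depend on $k$. By symmetry, all $c_{kl}$ equal one number $\kappa$.

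The three families of equations now give
$$f_l(1)=-(M+1)\kappa,\qquad f_a(M)=-(M^2+M)\kappa\ \ (a\ne j),\qquad c=(M^2+M+1)\kappa.$$
Finally, the two-block row with bottom block $\{a\}$, $a\neq j$, involves the vectors $e_a$, $Me_a$ and $Me_a+\sum_{k\ne a}e_k$. The values of $h$ there are $M^2\kappa$, $\kappa$ and $\binom{p-2}2\kappa$. So $\kappa=0$, and $h=f_j(M)g_j$. ∎

### S.1.3 Adding Rare Levels

Suppose that for each nonempty $B\subseteq[p]$ we are given an integer $n_B\ge0$ and a matrix $V_B$ with $n_B$ rows and columns $m=1,2,\dots$. Introduce variables $z_j(m)$, and write $z(m)^B=\prod_{j\in B}z_j(m)$. Define the matrix $K_N$, with rows $(B,i)$ for $i\le n_B$ and columns $(j,m)\in[p]\times[N]$, by
$$K_N\big((B,i),(j,m)\big)=\mathbf 1(j\in B)\,z(m)^B\,V_B(i,m).\tag{S3}$$

**Lemma 2.** *Let $p\ge3$, $L\ge p-2$ and $0\le s_0<p$. Let $\mathcal A$ be a set of rankings with top blocks of size greater than $s_0$. Let $\mathcal C$ be a set of rankings with top blocks of size at most $s_0$, of which $n_B$ have top block $B$. There are matrices $V_B$ with all square minors nonzero such that, for every $N\geq1$,*
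$$\operatorname{grank}J_{L+N}[\mathcal A\cup\mathcal C]\ \ge\ \operatorname{grank}J_L[\mathcal A]+\operatorname{grank}K_N .$$

*Proof.* For $r\in\mathcal C$ with top block $B$, define
$$V_B(r,m)=\sum_y\ \prod_{k\notin B}x_k(y_k)\prod_{k<l}b_{kl}^{\,y_ky_l}.$$
The sum is over vectors with ranking $r$ that equal $L+m$ on $B$ and are at most $L$ elsewhere.

We first show that every square minor of $V_B$ is a nonzero polynomial. Take distinct primes $b_{kl}$ and $x_k(l)=\delta^l$. Let $\rho_k$ be the number of blocks of $r$ below item $k$. For $k\notin B$ we have $\rho_k\le p-2\le L$, and the unique term of lowest order in $\delta$ has $y_k=\rho_k$. Up to positive row and column factors, the entry therefore tends as $\delta\to0$ to $\lambda_r^m$, where
$$\lambda_r=\prod_{j\in B}\prod_{k\notin B}b_{jk}^{\,\rho_k}.$$
For fixed $B$, these positive numbers are distinct. Every square minor of $(\lambda_r^m)$ is then nonzero, by Descartes' rule of signs.

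We may thus fix the $b_{kl}$ and the weights of levels $0,\dots,L$ so that all these minors are nonzero and $J_L[\mathcal A]$ has its generic rank. This excludes only countably many null sets.

Now set $x_j(L+m)=\epsilon z_j(m)$. In the standard basis, call the columns $\mathbf 1(y_j=L+m)$ *new* and the others *old*. The old columns converge to $J_L$ as $\epsilon\to0$.

Consider a row with top block $B$ and the new column $(j,m)$. Every contributing vector rates all of $B\cup\{j\}$ above $L$, so the entry is $O(\epsilon^{|B|})$. For a row in $\mathcal C$, it equals $\epsilon^{|B|}$ times the entry (S3), plus $O(\epsilon^{|B|+1})$.

Multiply each row of $\mathcal C$ by $\epsilon^{-|B|}$, each row of $\mathcal A$ by $\epsilon^{-s_0-1/2}$, and each old column by $\epsilon^{s_0+1/2}$. Both off-diagonal blocks become $O(\epsilon^{1/2})$. The limit is block diagonal, with blocks $J_L[\mathcal A]$ and $K_N$. ∎

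### S.1.4 The Rank of the Limiting Matrix

**Lemma 3.** *Suppose $n_B=n_{|B|}$ depends only on $|B|$, and all square minors of the $V_B$ are nonzero. Assume one of the following:*

*(i) $p\ge6$, $n_3\ge2p$, and $\sum_{s\ge3}\binom{p-2}{s-2}n_s\le n_2\le n_1-p$.*

*(ii) $n_s=0$ for $s\ge3$, and either $n_2=0$ or $(p,n_2)\in\{(5,13),(6,49)\}$.*

*Then $\operatorname{grank}K_N=\min\{pN,S\}$ for every $N$, where $S=\sum_Bn_B$.*

*Proof.* We first work with general arrays $(n_B)$ of nonnegative integers with total $pN$. Call such an array *solvable* if every $n_B\le N$, and $\det K_N$ is a nonzero polynomial for all choices of $n_B\times N$ matrices $V_B$ with nonzero maximal minors. The zero array is solvable.

A *basis* is a family $\mathcal S$ of $p$ subsets of $[p]$ with linearly independent indicator vectors. Its degree vector $\deg\mathcal S$ is the sum of these vectors. It is *rigid* for an array if its members have $n_B>0$, and no other basis with this property has the same degree vector.

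**Step 1. If subtracting one copy of a rigid basis $\mathcal S$ leaves a solvable array, then the original array is solvable.**

Clearly $n_B\le N$. For $B\in\mathcal S$, use row operations to make the last column of $V_B$ a unit vector. Then delete that column and the row containing its 1. For $B\notin\mathcal S$, delete only the last column. The resulting matrices have nonzero maximal minors, and define a matrix $K'_{N-1}$ for the reduced array.

Expand $\det K_N$ along its last $p$ columns. A nonzero term must use rows whose sets $B$ form a basis. By rigidity, the coefficient of $z(N)^{\deg\mathcal S}$ is a nonzero multiple of $\det K'_{N-1}$. This proves the claim.

**Step 2. Four kinds of rigid bases.**

The following bases are determined by their degree vectors:

- the family of all singletons;
- the *star* $\{\{p\}\}\cup\{\{k,p\}:k<p\}$;
- the *ball* $\mathcal B_i=\{\{i\},\{i,i+1\}\}\cup\{\{i,i+1,k\}:k\ne i,i+1\}$.

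Indeed, consider a nonsingular incidence matrix with the given column sums. A column with sum $1$ is a unit vector, a column with sum $p$ is all ones, and a column with sum $p-1$ is all ones minus a unit vector. In each of the three cases, nonsingularity forces these unit vectors to be distinct. This fixes the matrix up to the order of its rows.

A *paw* consists of the $p-1$ pairs containing a center $c$, together with one pair avoiding $c$. It is a basis, because it is a connected graph containing a triangle. Its degrees determine it among families of pairs. So it is rigid for any array that contains it and is supported on pairs.

**Step 3. A sufficient condition for solvability.**

Put $S_i=\sum_{B\subseteq[i]}n_B$. Suppose that every $N_i=S_i/i$ is an integer, and that $t_i=N_i-N_{i-1}$ satisfies
$$0\le t_i\le\min\big\{n_{\{i\}},\,n_{\{1,i\}},\dots,n_{\{i-1,i\}}\big\},\qquad 2\le i\le p.\tag{S4}$$
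We show by induction on $p$ that the array is solvable. For $p=1$, the determinant is $\det V_{\{1\}}\prod_mz_1(m)$.

For $p>1$, set $z_p(m)=\epsilon$ for $m\le N_{p-1}$, and $z_p(m)=1/\epsilon$ for the other $t_p$ values of $m$. Divide the columns $(p,m)$ with $m\le N_{p-1}$ by $\epsilon$, and multiply all columns with $m>N_{p-1}$ by $\epsilon$. The limit as $\epsilon\to0$ is block diagonal.

The first block has the rows with $p\notin B$, and the columns with $j<p$ and $m\le N_{p-1}$. It is the matrix (S3) for $p-1$ items. Its determinant is nonzero by induction.

The second block has the remaining rows and columns, and its entries are those of $K_N$ at $z_p(m)=1$. Expand its determinant by the Cauchy–Binet formula, with intermediate index $(B,m)$. A term chooses one set containing $p$ for each $m\le N_{p-1}$, and a basis of sets containing $p$ for each other $m$. Every $B\ni p$ must be chosen $n_B$ times. The term is a monomial in $z$, multiplied by determinants of bases and maximal minors of the $V_B$. All these factors are nonzero.

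By (S4), we can choose the star for each of the $t_p$ values $m>N_{p-1}$. There remain $S_p-S_{p-1}-pt_p=N_{p-1}$ sets, which we assign to the other values of $m$ in any order. No other term has the same monomial, because a single set and a star are each determined by their degrees. Hence the second determinant is nonzero. The existence of this term also gives $n_B\le N_p$ for $B\ni p$, and the induction is complete.

**Step 4. Reduction to square matrices.**

Return to the array in the lemma. Deleting columns preserves full column rank, and adding columns preserves full row rank. So it suffices to treat $N=\lfloor S/p\rfloor$ and $N=\lceil S/p\rceil$.

Make $K_N$ square by deleting or appending fewer than $p$ rows. Appended rows of the $V_B$ are chosen generically, so that all square minors remain nonzero. In case (i), change only $n_{\{p\}}$. In case (ii), a change is needed only for $(p,n_2)=(6,49)$, where we change three pair multiplicities by one each. It remains to show that the adjusted array is solvable.

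**Step 5. Case (i).**

Let $S_i$ refer to the adjusted array, and let $w_i\in\{0,\dots,i-1\}$ be the remainder of $S_i$ modulo $i$. Then $w_1=w_p=0$. For each $i<p$, subtract $w_i$ copies of $\mathcal B_i$.

This is possible. A triple belongs to at most two of the $\mathcal B_i$, so it is used at most $2p\le n_3$ times. A pair or singleton is used fewer than $p$ times, while $n_1\ge n_2\ge(p-2)n_3\ge8p$.

The number of members of $\mathcal B_l$ contained in $[i]$ is $0$ if $i<l$, is $1$ if $i=l$, and is $i$ if $i>l$. The reduced array therefore has integer values
$$N_i=\lfloor S_i/i\rfloor-\sum_{l<i}w_l .$$

For the original array, before any adjustment, the difference $S_i/i-S_{i-1}/(i-1)$ equals
$$\delta_i=\sum_{s\ge2}\frac{n_s}{s}\binom{i-2}{s-2}.$$
By (i), $n_2/2\le\delta_i\le n_2/2+n_2/3$. The increments of the reduced array satisfy $|t_i+w_{i-1}-\delta_i|<2$. Since $n_2\ge8p$, it follows that
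$$0\le t_i\le n_2-w_{i-1}.$$

In the reduced array, each pair $\{k,i\}$ with $k<i$ has multiplicity at least $n_2-w_{i-1}$. Each singleton has multiplicity at least $n_1-p\ge n_2$. Thus (S4) holds, and Steps 1–3 show that the adjusted array is solvable.

**Step 6. Case (ii).**

Subtract the basis of singletons $n_1$ times. If $n_2=0$, we are done. Otherwise it suffices to partition the remaining pairs into paws. We need 26 paws for $p=5$, and 122 or 123 for $p=6$. Put $t=5$ and $t=20$, respectively.

Choose all but $pt$ of the paws arbitrarily. There are at most three of these. For the others, use each center $t$ times, and leave the extra pair undecided. So far each pair has been used between $2t$ and $2t+3$ times, which its multiplicity allows.

Exactly $pt$ pairs remain, counted with multiplicity, and each multiplicity is at most $t$. They must be matched to the $pt$ unfinished paws, with each pair avoiding the center of its paw. We check Hall's condition:

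- Copies of a single pair number at most $t$, and have $(p-2)t$ admissible paws.
- A collection containing two different pairs, with one vertex common to all its pairs, has at most $(p-1)t$ members and $(p-1)t$ admissible paws.
- For a collection with no common vertex, all $pt$ paws are admissible.

The matching exists, and Steps 1 and 2 finish the proof. ∎

## S.2 Proofs

We use the following standard facts about semialgebraic sets and maps (van den Dries, 1998):

- Images of semialgebraic sets are semialgebraic, and their dimension does not increase.
- A discrete semialgebraic set is finite.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.

### S.2.1 Proof of Theorem 1

By (S1), we must show that $\operatorname{grank}J_M=\min\{d+1,F_p\}$. The upper bound is the size of the matrix.

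For $p=2$, the space $\mathcal H_1$ contains every function on $\{0,1\}^2$, so $J_1$ has rank $3=F_2$. For $M>1$, let the weights of all levels above 1 tend to zero.

For $p\ge3$ and $M\le p$, the claim is Lemma 1(a).

For $p\ge3$ and $M>p$, apply Lemma 2 with $L=p$ and $s_0=p-3$. Take $\mathcal A$ as in Lemma 1(a), and let $\mathcal C$ consist of all other rankings. Then
$$|\mathcal A|=1+p+3\binom p2=1+p^2+\binom p2=\dim\mathcal H_p,$$
so $J_p[\mathcal A]$ is square and generically invertible.

The multiplicities in $\mathcal C$ are $n_s=F_{p-s}$ for $s\le p-3$, and zero otherwise. For $p\le5$ they fall under case (ii) of Lemma 3. For $p\ge6$ they fall under case (i). Indeed, (2) gives $\sum_{s\ge3}\binom{p-2}{s-2}n_s\le F_{p-2}$, and the other two inequalities follow from $F_3=13$ and $F_k\ge kF_{k-1}$. Hence
$$\operatorname{grank}J_M\ge|\mathcal A|+\min\{p(M-p),\,F_p-|\mathcal A|\}=\min\{d+1,F_p\}.\qquad∎$$

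### S.2.2 Proof of Corollary 1

The differential of $\pi$ has the same rank as $\mathcal I_R$. We work in the weight coordinates, in which $\pi$ is rational.

Suppose $d\le F_p-1$. By Theorem 1, the set $Z$ where $\pi$ is not an immersion has dimension less than $d$, and so does $\pi(Z)$. Since $\pi$ is an immersion off $Z$, the set $\pi^{-1}(\pi(Z))$ has empty interior. The fiber through any other point is discrete and semialgebraic, hence finite.

If $d>F_p-1$, then $\pi$ is generically a submersion into the simplex. Its image has interior, and its fibers near generic points have dimension $d-F_p+1>0$. ∎

### S.2.3 Proof of Theorem 2

**a) The direction $g_j$ is recognizable from its zeros.** We claim that for $2\le M\le M_{\rm glob}(p)$ and generic weights,
$$\ker J_M[\mathcal R^j]=\mathbb Rg_j\qquad\text{for every }j.\tag{S5}$$

Put $L=(p-2)^2+2$. For $M\le L$, this follows from Lemma 1(b).

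For $M>L$, let $B$ have size $s\le p-4$. The number of rankings in $\mathcal R^j$ with top block $B$ is $F_{p-s}$ if $j\in B$, and $G_{p-s}$ otherwise. Select $n_s=G_{p-s}$ of them for each such $B$ to form $\mathcal C$.

For $p=5,6$, these multiplicities fall under case (ii) of Lemma 3, since $G_4=49$. For $p\ge7$, the same classification by top block gives
$$G_k\ge\sum_{s=1}^{k-2}\binom ksG_{k-s}.$$
Together with $G_4=49$, this implies all the inequalities in case (i).

Since $p(M-L)\le|\mathcal C|$, Lemmas 1(b), 2 and 3 yield
$$\operatorname{grank}J_M[\mathcal A^j\cup\mathcal C]\ge\dim\mathcal H_L-1+p(M-L)=\dim\mathcal H_M-1.$$
This proves (S5).

**b) The case $M=1$.** For $h\in\mathcal H_M$, define
$$\Phi_r(h)=\sum_{y:\,R(y)=r}e^{h(y)}.$$
The differential of $\Phi=(\Phi_r)$ at $h$ is $J_M$ with $q=e^h$, which we write as $J(h)$. Let $E_M$ be the set of $h$ for which some $h'\ne h$ satisfies $\Phi(h')=\Phi(h)$.

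The set $E_M$ is invariant under adding constants, and is semialgebraic in the exponentials of the standard coordinates. Since constants account for normalization, it suffices to prove that $E_M$ has empty interior. We use induction on $M$.

If $M=1$ and $\Phi(h)=\Phi(h')$, then $h-h'$ vanishes at every nonconstant vector. It therefore has the form (S2). Evaluating at $|u|=3<p$ gives $h=h'$. So $E_1$ is empty.

**c) Removing the lowest level.** Let $2\le M\le M_{\rm glob}(p)$. Write
$$h=\bar h+\sum_j(\log\xi_j)\,g_j,$$
where $\bar h$ lies in the span of $1$, the products $y_jy_k$, and the indicators of levels $m\ge2$. Restriction to $\{1,\dots,M\}^p$, followed by a shift of the levels, identifies this span with $\mathcal H_{M-1}$.

Let $\bar\Phi$ be the corresponding map for the shorter scale. If $r$ has bottom block $C$, then separating the vectors that use level $0$ gives
$$\Phi_r(h)=\bar\Phi_r(\bar h)+W_r(\bar h)\prod_{j\in C}\xi_j.\tag{S6}$$
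Here $W_r(\bar h)>0$ whenever $r$ has two blocks.

Suppose $E_M$ has interior. By semialgebraic selection, there is a $C^1$ map $\tau$ on a nonempty open set $U$ with $\Phi\circ\tau=\Phi$ and $\tau(h)\ne h$. Differentiating,
$$J(\tau(h))\,D\tau(h)=J(h).\tag{S7}$$
By (S5) for two values of $j$, the matrix $J(h)$ is generically injective. After shrinking $U$, the map $\tau$ is therefore a diffeomorphism onto an open set.

Shrink $U$ further to a box in the coordinates $(\bar h,\xi)$, chosen so that (S5) holds at both $h$ and $\tau(h)$, and so that $\bar h\notin E_{M-1}$. The last requirement is possible by induction.

The vector $J(h)g_j$ vanishes on $\mathcal R^j$. By (S7) and (S5), $D\tau(h)g_j$ is a multiple of $g_j$. Write $\tau(h)=(\bar h',\xi')$. It follows that $\bar h'$ depends only on $\bar h$, and that $\xi_j'$ depends only on $(\bar h,\xi_j)$.

Fix $\bar h$, and compare (S6) at $h$ and $\tau(h)$. The two-block ranking with $C=\{j\}$ gives
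$$\xi_j'=\alpha_j\xi_j+\gamma_j,\qquad \alpha_j=W_r(\bar h)/W_r(\bar h')>0,$$
where $\alpha_j$ and $\gamma_j$ do not depend on $\xi$. For the two-block ranking with $C=\{j,k\}$, the coefficient of $\xi_k$ gives $\gamma_j\alpha_k=0$. Hence every $\gamma_j$ is zero.

For each $r$, the two expressions (S6) are now polynomials in $\xi$ that agree on an open set. Their constant terms give $\bar\Phi(\bar h')=\bar\Phi(\bar h)$. Since $\bar h\notin E_{M-1}$, we get $\bar h'=\bar h$. Then $\alpha_j=1$ for all $j$, so $\tau(h)=h$. This contradiction completes the induction.

**d) The size of the threshold.** From $F_k\ge kF_{k-1}$ we obtain
$$G_k\ge(1-2/k)F_k,\qquad \binom psF_{p-s}\le\frac{F_p}{s!}.\tag{S8}$$
Together with (2), these give
$$0\le F_p-\sum_{s=1}^{p-4}\binom psG_{p-s}\le F_p\Big\{\sum_{s=1}^{p-4}\frac{2}{(p-s)\,s!}+\sum_{s\ge p-3}\frac1{s!}\Big\}=O(F_p/p).$$
This proves the asymptotic formula.

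For $p\ge5$, we have $M_{\rm glob}(p)\ge G_{p-1}\ge F_{p-1}/(p-1)\ge M_{\rm loc}(p-1)$. For $p=4$, the required inequality is $6\ge3$. ∎

### S.2.4 Proof of Proposition 1

Let the ratings be independent. For a weak ranking $r$ of a subset $A\subseteq[p]$, let $P(r)$ be the probability that the ratings of $A$ have that ranking. Call $r$ *anchored* if the item $\min A$ lies in its bottom block. There are $D_p$ anchored rankings of subsets with at least two items.

We claim that each $P(r)$ is a fixed polynomial in these $D_p$ probabilities. If $r$ is not anchored, write $r=(r'|r'')$, where $r''$ begins with the block containing $\min A$. Independence gives the quasi-shuffle relation
$$P(r')P(r'')=P(r)+\sum_{\tilde r}P(\tilde r).$$
The sum is over the other rankings of $A$ that restrict to both $r'$ and $r''$. Each has fewer items strictly below $\min A$ than $r$ does. Induction on $|A|$, and then on this number, proves the claim.

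The map from node parameters to $\pi$ therefore factors smoothly through $\mathbb R^{D_p}$. So the node block of $\mathcal I_R$ has rank at most $D_p$. If $pM>D_p$, this block is singular, and hence so is the positive semidefinite matrix $\mathcal I_R$. Near generic node parameters the map has constant rank, so its fibers have positive dimension.

Finally, (S8) and $F_{k-1}\le F_k/k$ give
$$D_p\le2F_p\sum_{k=2}^p\frac1{k\,(p-k)!}=O(F_p/p).\qquad∎$$
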